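# A log-normal barrier for isotropic Gaussian priors conditioned on finite element data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A partial differential equation (PDE) describing a physical system is seldom known exactly, and a common way to express this is to treat its forcing as a Gaussian random field. For a linear equation the solution is then also Gaussian. Its law, the *true prior*, can be updated with sensor data. In practice this law must be approximated, and one wants to know how much is lost.

The statistical finite element method (statFEM) of Girolami et al. [2] uses the law of the finite element solution. Papandreou [1] obtains statFEM from a more general construction: place an *initial prior* $\mathcal N(0,V)$ on the solution, condition it on the finite element equations, and average over the forcing. That report expresses the hope that the resulting *approximate prior* approaches the true prior as the mesh size $h$ tends to zero. It bounds the Wasserstein distance $W$ between them by $\mathcal O(h)$ for the particular $V$ that gives statFEM. For this $V$ the bound has since been improved to $\mathcal O(h^2)$ [3], the order of piecewise linear approximation.

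We ask how much can be gained by choosing $V$ differently. We consider the initial priors obtained by placing an isotropic kernel on the forcing, with a continuous, positive, nonincreasing spectral density $\rho(|\xi|)$. The domain is a convex polytope in any dimension, the conductivity is Lipschitz, and the elements are linear on quasi-uniform meshes. In this setting we prove the following.

- **Convergence.** The rate $\mathcal O(h^2)$ holds for every Gaussian forcing in $L^2$ if and only if $\rho(t)/\rho(2t)$ is bounded. There is a Matérn forcing for which $W\to0$ if and only if this ratio grows at most polynomially (Theorem 4.1).
- **The best rate.** If $W$ stays bounded for a single Matérn forcing, then $W\ge\exp(-C\log^2h)$ for small $h$ whenever the forcing has squared exponential covariance. This is sharp up to the constant. One initial prior, with a log-normal spectral tail, converges for every Gaussian forcing and achieves $\exp(-c\log^2h)$ for centred squared exponential forcings (Theorem 4.2).
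- **Divergence.** With a squared exponential initial kernel, $W\ge e^{c/h}$ for small $h$ and every Matérn forcing. The same holds for the posteriors given any fixed number of sensors (Theorem 4.3).

So the construction of [1] can exceed every algebraic order using the same finite element data, but within this class it cannot safely go beyond the quasi-polynomial scale. The hope expressed in [1] fails for the squared exponential kernel.

Section 2 reviews earlier work and Section 3 sets out the framework. Section 4 contains the results, and Section 5 lists their limitations. Two approximation lemmas are proved in the Appendix.

## 2 Brief Overview of Background Material

The $\mathcal O(h^2)$ bound of Papandreou, Cockayne, Girolami and Duncan [3] covers the statFEM prior and linear functionals of its posterior. Karvonen, Cirak and Girolami [4] bound the error of the posterior mean. Neither paper varies the initial prior. Inducing a prior on the solution from one on the forcing is an idea found in Owhadi [5] and Cockayne et al. [6]. Conditioning Gaussian priors on finite element equations is developed by Pförtner et al. [7] and Poot et al. [8].

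Our question is close to that of kernel interpolation when the target is rougher than the kernel. For algebraically decaying spectral densities and quasi-uniform points, Narcowich, Ward and Wendland [9] show that convergence survives this mismatch. See [10] for Gaussian process regression and [11] for roughly forced PDEs. At the other extreme, Gaussian and other analytic kernels exhibit a Runge phenomenon on an interval, as studied by Platte and Driscoll [12] and Platte [13].

The closest result in spirit is the impossibility theorem of Platte, Trefethen and Kuijlaars [14]. It says that a stable method using $n$ equispaced samples on an interval cannot converge like $\exp(-cn^\alpha)$, with $\alpha>1/2$, for all functions analytic in a fixed region. That theorem covers all methods, and least squares attains $\alpha=1/2$. The barrier we find for isotropic priors is far more restrictive. We know of no earlier result locating the transition between stable and unstable kernels, or characterising it by the ratio $\rho(t)/\rho(2t)$.

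Three ideas are borrowed. The upper bounds combine a sampling inequality, an inverse inequality and a frequency splitting, in the manner of [9]. Lemma 4.1 is a version, for finite element data, of the high-order estimates of Madych and Nelson [15] and Rieger and Zwicknagl [16]. Lemma 4.2 exploits the extra resolution of polynomials near an endpoint, which also underlies [14] and the inequality of Coppersmith and Rivlin [17].

## 3 General Framework

### 3.1 Prior from the true solution

Consider

$$\mathcal Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

**Assumption 1** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded open convex polytope. The coefficient $a$ is Lipschitz and $\inf a>0$.

We choose units so that $\operatorname{diam}\Omega=1$. The operator $G:=\mathcal L^{-1}$ is self-adjoint on $L^2(\Omega)$ and maps it boundedly into $H^2(\Omega)\cap H_0^1(\Omega)$ [18, Theorem 3.2.1.2]. Unmarked norms and inner products refer to $L^2(\Omega)$, and functions on $\mathbb R^d$ are restricted to $\Omega$ without comment.

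A *Gaussian forcing* is a random element $f\sim\mathcal N(\bar f,K)$ of $L^2(\Omega)$. The true prior is $\nu:=\mathcal N(G\bar f,GKG)$. We say that $K$ has spectral density $\varrho\in L^1(\mathbb R^d)$ if

$$(Kv,v)=\int_{\mathbb R^d}\varrho(\xi)|\hat v(\xi)|^2\,\mathrm d\xi,$$

where $\hat v$ is the unitary Fourier transform of $v$ extended by zero. The forcing is *Matérn of order* $\tau>d/2$ if $\varrho(\xi)=c(\ell^{-2}+|\xi|^2)^{-\tau}$ with $c,\ell>0$. We call it *analytic* if $\varrho(\xi)\le Ce^{-c|\xi|}$. This includes squared exponential covariances of every length scale.

Let $W$ be the 2-Wasserstein distance on $L^2(\Omega)$, and let $\operatorname{sd}_\mu(z)$ be the standard deviation of $(u,z)$ for $u\sim\mu$. The Jensen and triangle inequalities, applied to any coupling, give

$$W(\mu,\mu')\ge\|\mathbb E_\mu u-\mathbb E_{\mu'}u\|,\qquad \|z\|\,W(\mu,\mu')\ge|\operatorname{sd}_\mu(z)-\operatorname{sd}_{\mu'}(z)|. \tag{2}$$

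### 3.2 Prior from an approximation

**Assumption 2** For each $h\in(0,1]$ we are given a conforming simplicial mesh of $\Omega$. Each element has diameter at most $h$ and contains a ball of radius $\gamma h$, where $\gamma>0$ is fixed.

The meshes need not be nested or distinct. A sequence of uniform refinements qualifies, with each mesh used for a range of $h$.

Let $\phi_1,\dots,\phi_J$ be the hat functions of the interior vertices, $\mathcal F_h$ their span, and $P_h$ the $L^2$ projection onto $\mathcal F_h$. The information operator is $\mathcal I\varphi:=((\varphi,\phi_i))_{i\le J}$. We use $J\le Ch^{-d}$ and the standard estimates [19]

$$|\mathcal I\varphi|\asymp h^{d/2}\|P_h\varphi\|,\qquad \|\nabla v\|\le Ch^{-1}\|v\|\ \ (v\in\mathcal F_h),\qquad \|G(I-P_h)\|\le Ch^2. \tag{3}$$

**Assumption 3** The initial covariance is $V=GK_0G$, where $K_0$ has integrable spectral density $\rho(|\xi|)$. The function $\rho:[0,\infty)\to(0,\infty)$ is continuous, nonincreasing and independent of $h$.

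Matérn, squared exponential and integrable rational quadratic kernels all qualify. Draws from $\mathcal N(0,V)$ lie in $H^1_0(\Omega)$, as [1] requires. The approximate prior of [1, Proposition 3.1] is

$$\nu_h:=\mathcal N\big(Q\mathcal I\bar f,\ V-Q\mathcal{IL}V+Q\mathcal IK\mathcal I^*Q^*\big),\qquad Q:=V\mathcal L^*\mathcal I^*(\mathcal{IL}V\mathcal L^*\mathcal I^*)^{-1}.$$

Put $\Pi_h:=K_0\mathcal I^*(\mathcal IK_0\mathcal I^*)^{-1}\mathcal I$. Then $Q\mathcal I=G\Pi_h$, so $\nu_h$ is the law of

$$G\Pi_hf+G(I-\Pi_h)g,\qquad g\sim\mathcal N(0,K_0)\text{ independent of }f. \tag{4}$$

Coupling (4) with $Gf$ gives

$$W^2(\nu,\nu_h)\le\mathbb E\|G(I-\Pi_h)f\|^2+\mathbb E\|G(I-\Pi_h)g\|^2. \tag{5}$$

The last term is always $\mathcal O(h^4)$. Indeed, $G\Pi_hg=\mathbb E[Gg\mid\mathcal Ig]$ predicts $Gg$ at least as well as $GP_hg$ does.

Since $\mathcal I\Pi_h=\mathcal IP_h=\mathcal I$, we have $P_h\Pi_h=P_h$ and $\Pi_hP_h=\Pi_h$. By (3),

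$$\|G(I-\Pi_h)\varphi\|\le Ch^2\|(I-\Pi_h)\varphi\|. \tag{6}$$

We measure the loss relative to the finite element rate by the *stability constant*

$$\Lambda_h:=h^{-2}\|G(I-\Pi_h)\|.$$

If $w\in H_0^1(\Omega)$ and $\|\nabla w\|\le T\|w\|$, then at most a quarter of the mass of $|\hat w|^2$ lies in $|\xi|>2T$. Hence

$$(K_0w,w)\ge\tfrac34\rho(2T)\|w\|^2. \tag{7}$$

For a Matérn forcing of order $\tau$, the same argument and (3) give

$$(Kv,v)\ge ch^{2\tau}\|v\|^2\qquad(v\in\mathcal F_h). \tag{8}$$

Let $\mathcal H_\rho$ be the space of $\varphi\in L^2(\mathbb R^d)$ with $\|\varphi\|_\rho^2:=\int|\hat\varphi|^2/\rho(|\xi|)\,\mathrm d\xi<\infty$. We extend each $K_0v$ to $\mathbb R^d$ as the function with Fourier transform $\rho(|\xi|)\hat v$. Then $\langle\varphi,K_0v\rangle_\rho=(\varphi,v)$, so $\Pi_h$ acts on $\mathcal H_\rho$ as the orthogonal projection onto $K_0\mathcal F_h$.

For any $\varphi\in L^2(\Omega)$, write $\Pi_h\varphi=K_0v$ with $v\in\mathcal F_h$. Then $\|\Pi_h\varphi\|_\rho^2=(K_0v,v)=(P_h\varphi,v)$. By (3) and (7), there is $C_1\ge1$ with

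$$\|\Pi_h\varphi\|_\rho\le2\rho(C_1/h)^{-1/2}\|P_h\varphi\|. \tag{9}$$

Since $\|\cdot\|\le\rho(0)^{1/2}\|\cdot\|_\rho$, it follows that $\Lambda_h$ is bounded when $h$ is bounded away from zero.

### 3.3 Incorporating observational data

Let $S:H^2(\Omega)\to\mathbb R^s$ be bounded and linear. For $d\le3$ this includes point sensors. We observe $\mathbf v=Su+\boldsymbol\delta$, with independent noise $\boldsymbol\delta\sim\mathcal N(0,\epsilon^2I)$ and $\epsilon>0$. Write $\nu^{\mathbf v}$ and $\nu_h^{\mathbf v}$ for the two posteriors. For $s=0$ they are the priors. Under either prior, the posterior variance of $(u,z)$ is

$$\min_{\mathbf y\in\mathbb R^s}\operatorname{Var}\big((u,z)-\mathbf y\cdot(Su+\boldsymbol\delta)\big). \tag{10}$$

## 4 Sharp Bounds for the Elliptic Boundary Value Problem

We first compare $\Lambda_h$ from both sides with the doubling constant

$$D(T):=\max_{0\le t\le T}\frac{\rho(t)}{\rho(2t)}.$$

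Assumptions 1–3 hold throughout. In Sections 4.1, 4.2 and the Appendix, constants depend only on $\Omega$, $a$ and $\gamma$ unless stated otherwise. Elsewhere $c$ and $C$ may also depend on $\rho$ and the forcing.

### 4.1 Upper bound on the stability constant

**Lemma 4.1.** There is $C_0\ge1$ such that, for all integers $1\le m\le1/(C_0h)$ and all $\varphi\in L^2(\mathbb R^d)$,

$$\|\varphi\|\le C_0^m\Big(\|P_h\varphi\|+\big\|\min\{1,h|\xi|\}^m\hat\varphi\big\|_{L^2(\mathbb R^d)}\Big).$$

The proof is in Section 6.1. Put

$$\mu_m(h):=\max_{0\le t\le1/h}(ht)^m\rho(t)^{1/2}.$$

As $\rho$ is nonincreasing, $\min\{1,ht\}^m\rho(t)^{1/2}\le\mu_m(h)$ for every $t$. For $\varphi\in\mathcal H_\rho$ and $m$ as in the lemma, we obtain

$$\|\varphi\|\le C_0^m\big(\|P_h\varphi\|+\mu_m(h)\|\varphi\|_\rho\big),\qquad \|(I-\Pi_h)\varphi\|\le C_0^m\mu_m(h)\|\varphi\|_\rho. \tag{11}$$

The second inequality is the first applied to $(I-\Pi_h)\varphi$.

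**Proposition 4.1.** There are constants $C,p$ with the following property. If $D$ grows at most polynomially, then for all sufficiently small $h$, all $0<T\le1/h$ and all $\varphi\in\mathcal H_\rho$,

$$\Lambda_h+\|I-\Pi_h\|\le CD(C_1/h)^p,\qquad \|(I-\Pi_h)\varphi\|\le CD(T)^p\rho(T)^{1/2}\|\varphi\|_\rho. \tag{12}$$

*Proof:* Let $0<T\le C_1/h$, and let $m$ be the least positive integer with $4^m\ge D(T)$. Then $4^m\le4D(T)$, so $m\le1/(C_0h)$ for small $h$.

For $0<t\le T$, doubling $t$ until it reaches $T$ shows that $\rho(t)\le(2T/t)^{2m}\rho(T)$. For $t\ge T$ we have $\rho(t)\le\rho(T)$. Therefore

$$\mu_m(h)\le(2C_1)^m\rho(T)^{1/2}.$$

Also $(2C_0C_1)^m\le(4D(T))^p$ with $p=\log_4(2C_0C_1)$. The second estimate now follows from (11).

For the first, take $T=C_1/h$ and apply the first inequality of (11) to $\Pi_h\varphi$, where $\varphi\in L^2(\Omega)$. By (9), $\|\Pi_h\varphi\|\le3(2C_0C_1)^m\|P_h\varphi\|$. Conclude with (6). ■

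### 4.2 Lower bound on the stability constant

Near a vertex of $\Omega$, a function can be almost invisible to the mesh even though its frequencies are a small fraction of $1/h$. The price is that it may be large outside $\Omega$. The next lemma, proved in Section 6.2, controls that price.

**Lemma 4.2.** Fix $\vartheta\in(0,1)$ and an integer $s\ge0$. There are $c_0,m_0>0$, depending also on $\vartheta$ and $s$, with the following property. Let $m\ge m_0$ be an integer, let $b>0$, and suppose that

$$\vartheta\le h\max\{b,m\}\le1.$$

Given any $s$ linear functionals on $L^2(\Omega)$, there is a real $\varphi\in L^2(\mathbb R^d)$, annihilated by all of them, such that $\hat\varphi$ is supported in $|\xi|\le b$ and

$$\|G(I-P_h)\varphi\|\ge h^2,\qquad\|P_h\varphi\|\le e^{-c_0m},\qquad\|\varphi\|_{L^2(\mathbb R^d)}\le\Big(\frac{12}{bh}\Big)^{m/2}. \tag{13}$$

Set $\theta:=1/(48C_0^2)$. Let $b(m,h)>0$ be the smallest maximiser of $t^m\rho(t)^{1/2}$ on $[0,1/h]$. It is nonincreasing in $h$.

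**Lemma 4.3.** In Lemma 4.2 take $b=b(m,h)$, and suppose that $\vartheta\le h\max\{b,m\}\le\theta$. After enlarging $m_0$, we have

$$\|G(I-\Pi_h)P_h\varphi\|\ge\tfrac12h^2,\qquad\text{and hence}\qquad\Lambda_h\ge\tfrac12e^{c_0m}.$$

*Proof:* We have $\mu_m(h)=(bh)^m\rho(b)^{1/2}$ and $\|\varphi\|_\rho\le\rho(b)^{-1/2}\|\varphi\|_{L^2(\mathbb R^d)}$. Since $mh\le\theta\le1/C_0$, (11) and (13) give

$$\|(I-\Pi_h)\varphi\|\le\big(C_0\sqrt{12bh}\,\big)^m\le2^{-m}.$$

From $\Pi_hP_h=\Pi_h$ we get

$$G(I-\Pi_h)P_h\varphi=G(I-\Pi_h)\varphi-G(I-P_h)\varphi.$$

By (6) and (13), the norm of the right side is at least $h^2(1-C2^{-m})$. ■

It remains to find a mesh size at which Lemma 4.3 applies. A single steep drop of $\rho$ is enough.

**Proposition 4.2.** There are constants $C,p$ such that, for every $t\ge1$,

$$\min\Big\{\frac{\rho(t)}{\rho(2t)},\,e^t\Big\}\le C\Big(1+\sup_{h\ge\theta/(2t)}\Lambda_h\Big)^p.$$

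*Proof:* Suppose that a positive integer $m$ satisfies

$$m\le t,\qquad\rho(t)/\rho(2t)>(2/\theta)^{2m}. \tag{14}$$

For $2t\le t'\le2t/\theta$ we then have

$$t'^m\rho(t')^{1/2}\le(2t/\theta)^m\rho(2t)^{1/2}<t^m\rho(t)^{1/2}.$$

No such $t'$ is a maximiser on $[0,2t/\theta]$, and so

$$h\max\{b(m,h),m\}\le\theta\qquad\text{for }h=\theta/(2t). \tag{15}$$

Double $h$ for as long as this inequality remains true. The process stops because $hm\le\theta$. At the final value of $h$,

$$\theta\ge h\max\{b(m,h),m\}\ge h\max\{b(m,2h),m\}>\theta/2.$$

If $m\ge m_0$, Lemma 4.3 with $\vartheta=\theta/2$ and $s=0$ gives $\Lambda_h\ge\frac12e^{c_0m}$.

Now let $X$ be the minimum in the statement, and take $m=\lfloor\log X/(3\log(2/\theta))\rfloor$. If $m<m_0$ then $X\le C$. Otherwise (14) holds, and $X\le(2/\theta)^{3(m+1)}\le C\Lambda_h^p$ with $p=3\log(2/\theta)/c_0$. ■

From now on $p=p(\Omega,a,\gamma)$ is an exponent for which both propositions hold.

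### 4.3 Convergence of the approximate prior

**Theorem 4.1.** Let Assumptions 1–3 hold.

(a) $W(\nu,\nu_h)=\mathcal O(h^2)$ for every Gaussian forcing if and only if $\rho(t)/\rho(2t)$ is bounded.

(b) The following are equivalent:

1. $W(\nu,\nu_h)$ stays bounded as $h\to0$ for some Matérn forcing.
2. $W(\nu,\nu_h)\to0$ for every centred Matérn forcing of sufficiently high order.
3. $\rho(t)/\rho(2t)$ grows at most polynomially.

*Proof:* We begin with necessity. Suppose that $W(\nu,\nu_h)=\mathcal O(h^{2-\sigma})$ for every Gaussian forcing, where $\sigma\ge0$. By (2), $h^{\sigma-2}\|G(I-\Pi_h)\bar f\|$ is bounded in $h$ for every $\bar f\in L^2(\Omega)$. The uniform boundedness principle gives $\Lambda_h\le Ch^{-\sigma}$.

Suppose instead that $W(\nu,\nu_h)$ stays bounded for one Matérn forcing of order $\tau$. For $\|z\|=1$ the function $v=\Pi_h^*Gz$ lies in $\mathcal F_h$. By (8), (4) and (2),

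$$ch^\tau\|v\|\le\operatorname{sd}_{\nu_h}(z)\le\operatorname{sd}_\nu(z)+W(\nu,\nu_h)\le C.$$

Hence $\|G\Pi_h\|\le Ch^{-\tau}$, and $\Lambda_h\le Ch^{-\sigma}$ with $\sigma=\tau+2$.

In both cases Proposition 4.2 bounds $\min\{\rho(t)/\rho(2t),e^t\}$ by $Ct^{p\sigma}$. For large $t$ the minimum cannot be $e^t$, so

$$\rho(t)/\rho(2t)\le Ct^{p\sigma}\qquad(t\ge1). \tag{16}$$

This proves necessity in (a) and the implication $1\Rightarrow3$.

If $D$ is bounded, then so is $\Lambda_h$ by Proposition 4.1, and (5) gives sufficiency in (a). The implication $2\Rightarrow1$ is trivial.

For $3\Rightarrow2$, choose $N\ge1$ with $D(T)^p\le CT^N$ for $T\ge1$. Put $\beta=N^2$ and $T=h^{-1/N}$. Split $\varphi\in H^\beta(\mathbb R^d)$ at frequency $T$. Apply the second estimate of (12) to the low frequencies and the first to the high ones:

$$\|(I-\Pi_h)\varphi\|\le C\big(T^N+h^{-N}T^{-\beta}\big)\|\varphi\|_{H^\beta(\mathbb R^d)}\le Ch^{-1}\|\varphi\|_{H^\beta(\mathbb R^d)}.$$

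A centred Matérn forcing of order $\tau>\beta+d/2$ has $\mathbb E\|f\|^2_{H^\beta(\Omega)}<\infty$. Extending it to $\mathbb R^d$ and using (5) and (6) gives $W(\nu,\nu_h)=\mathcal O(h)$. ■

### 4.4 The best rate for the Wasserstein distance between the two priors

If $f\sim\mathcal N(0,K_0)$, then $\nu_h=\nu$ on every mesh. A lower bound must therefore compare accuracy for one forcing with robustness for others. The next theorem determines this trade-off up to a constant factor in the exponent.

**Theorem 4.2.** Let Assumptions 1–3 hold and let $\sigma>0$.

(a) Suppose that $W(\nu,\nu_h)=\mathcal O(h^{2-\sigma})$ for every Gaussian forcing. Then for every analytic forcing and all sufficiently small $h$,

$$W(\nu,\nu_h)\ge\exp(-p\sigma\log^2h).$$

The same conclusion holds with $\sigma=\tau+2$ if we assume only that $W(\nu,\nu_h)$ stays bounded for one Matérn forcing of order $\tau$.

(b) Take $\rho(t)=\exp(-\kappa\log^2\max\{1,t\})$ with $\kappa=\sigma/(2p)$. For every $\beta\ge0$ and every Gaussian forcing with $\mathbb E\|f\|_{H^\beta(\Omega)}^2<\infty$,

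$$W(\nu,\nu_h)=\mathcal O(h^{2+\beta-\sigma}).$$

For every centred analytic forcing and all sufficiently small $h$,

$$W(\nu,\nu_h)\le\exp\Big(-\frac{\sigma}{20p}\log^2h\Big).$$

(c) If $W(\nu,\nu_h)=\mathcal O(h^2)$ for every Gaussian forcing, then there is $N<\infty$ such that $W(\nu,\nu_h)\ge h^N$ for every analytic forcing and all sufficiently small $h$.

*Proof:* For (a) and (c) we first show that every analytic forcing satisfies

$$W(\nu,\nu_h)\ge ch^2\big(\rho(C/h)^{1/2}-Ce^{-c/h}\big). \tag{17}$$

Let $n=\lceil1/h\rceil$. For a small fixed $\eta>0$, the domain contains more than $J+n^d$ disjoint balls of radius $\eta h$. Put a rescaled copy of one smooth bump function in each. By counting dimensions, some linear combination $w$ with $\|w\|=1$ is orthogonal to $K_0\mathcal F_h$ and to all polynomials of degree less than $n$. Since the supports are disjoint, $\|\nabla w\|\le C/h$ and $\|\mathcal Lw\|\le C/h^2$.

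Take $z=\mathcal Lw$ in (2). As $w$ is orthogonal to the range of $\Pi_h$, (4) and (7) give

$$\operatorname{sd}_{\nu_h}(z)^2=(K_0w,w)\ge\tfrac34\rho(C/h).$$

Taylor expansion of $e^{-i\xi\cdot x}$ about a point of $\Omega$ gives $|\hat w(\xi)|\le C\min\{1,|\xi|^n/n!\}$. This is at most $C2^{-n}$ for $|\xi|\le n/(2e)$, and $\varrho$ has mass at most $Ce^{-cn}$ elsewhere. Thus $\operatorname{sd}_\nu(z)^2=(Kw,w)\le Ce^{-c/h}$, which proves (17).

Under the hypotheses of (a), inequality (16) holds. Under that of (c), it holds with $\sigma=0$. Multiplying it over $t=1,2,\dots,2^{k-1}$ gives $\rho(2^k)\ge\rho(1)C^{-k}2^{-p\sigma k^2/2}$. By monotonicity,

$$\rho(t)\ge c\,t^{-C}\exp(-p\sigma\log^2t)\qquad(t\ge1).$$

Substituting in (17) proves (a) and (c).

For (b), we have $D(T)\le e^\kappa T^{2\kappa}$ for $T\ge1$, so $D(C_1/h)^p\le Ch^{-\sigma}$. Splitting $\varphi\in L^2(\mathbb R^d)$ at frequency $1/h$ and using (6) and (12), we find

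$$\|G(I-\Pi_h)\varphi\|^2\le Ch^{4-2\sigma}\int\min\Big\{1,\frac{\rho(1/h)}{\rho(|\xi|)}\Big\}|\hat\varphi(\xi)|^2\,\mathrm d\xi. \tag{18}$$

Put $L=\log(1/h)$. Choose a Gevrey cut-off $\psi\in C_c^\infty(\mathbb R^d)$ that equals $1$ on $\Omega$ and satisfies $|\hat\psi(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Let $Z$ be a centred stationary field with spectral density $\varrho\le C\rho(|\cdot|)$. This covers $g$ and every centred analytic forcing.

The function $\mathbb E|\widehat{\psi Z}|^2=(2\pi)^{-d}\varrho*|\hat\psi|^2$ is integrable. Its mass outside $|\xi|\le h^{-1/2}$ is bounded by a constant times the sum of the masses of $\varrho$ and $|\hat\psi|^2$ outside $|\xi|\le h^{-1/2}/2$. This is at most $\exp(-\kappa L^2/4+\mathcal O(L))$. For $|\xi|\le h^{-1/2}$, the weight in (18) is at most $\exp(-3\kappa L^2/4)$. Applying (18) to $\psi Z$ therefore gives

$$\mathbb E\|G(I-\Pi_h)Z\|^2\le\exp\big(-\kappa L^2/4+\mathcal O(L)\big). \tag{19}$$

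With (5), this proves the second claim of (b).

For the first claim, let $|\xi|\le1/h$ and put $y=L-\log\max\{1,|\xi|\}\in[0,L]$. The weight in (18) equals

$$e^{-\kappa y(2L-y)}\le e^{-\kappa y^2}\le e^{\beta^2/\kappa-2\beta y}=e^{\beta^2/\kappa}\big(h\max\{1,|\xi|\}\big)^{2\beta}.$$

The last expression also bounds the weight when $|\xi|>1/h$. Apply (18) to an $H^\beta$ extension of $f$, use (19) for $g$, and conclude by (5). ■

*Remark.* For $\sigma<2$, the prior in (b) converges for every Gaussian forcing. It improves on the order $h^2$ of [3] whenever $\beta>\sigma$, and it requires no knowledge of $\beta$. Part (c) shows that accuracy beyond every algebraic order always costs something on the roughest forcings. ♦

### 4.5 Lower bound on the Wasserstein distance between the two posteriors

**Theorem 4.3.** Let Assumptions 1–3 hold, and suppose that $\rho(2t)\le e^{-\lambda t}\rho(t)$ for some $\lambda>0$ and all large $t$. Let the forcing be Matérn of any order, and fix $s\ge0$. There are $c,h_1>0$, independent of $S$, $\epsilon$ and $\mathbf v$, such that

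$$W(\nu^{\mathbf v},\nu_h^{\mathbf v})\ge e^{c/h}\qquad\text{for all }h\le h_1.$$

In particular, the case $s=0$ gives $W(\nu,\nu_h)\ge e^{c/h}$.

*Proof:* Choose $\eta\in(0,1]$ with $(2/\theta)^{2\eta}<e^\lambda$. For small $h$ put $t=\theta/(2h)$ and $m=\lfloor\eta t\rfloor$. Then (14) holds, and hence so does (15). Also $hm\ge\eta\theta/4$.

Apply Lemmas 4.2 and 4.3 with $\vartheta=\eta\theta/4$, taking the $s$ functionals to be the components of $SG\Pi_h$. We obtain $\varphi$ with $SG\Pi_h\varphi=0$ and $\|P_h\varphi\|\le e^{-c_0m}$. For small $h$ it satisfies

$$\|G\Pi_h\varphi\|=\|G\Pi_hP_h\varphi\|\ge\tfrac12h^2-\|G\|e^{-c_0m}\ge\tfrac14h^2.$$

Let $z=G\Pi_h\varphi/\|G\Pi_h\varphi\|$. For each $\mathbf y\in\mathbb R^s$, the linear functional

$$\psi\mapsto(G\Pi_h\psi,z)-\mathbf y\cdot SG\Pi_h\psi$$

depends only on $\mathcal I\psi$. It therefore equals $(\psi,v)$ for some $v\in\mathcal F_h$. Evaluating at $\varphi$ gives $(P_h\varphi,v)\ge h^2/4$, so $\|v\|\ge\frac14h^2e^{c_0m}$.

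Since $f$, $g$ and $\boldsymbol\delta$ are independent, the variance in (10) under $\nu_h$ is at least $(Kv,v)$. By (8), uniformly in $\mathbf y$, this is at least $ch^{2\tau+4}e^{2c_0m}$. On the other hand, $\operatorname{sd}_{\nu^{\mathbf v}}(z)\le\operatorname{sd}_\nu(z)\le C$. The result follows from (2) and $m\ge\eta\theta/(4h)$. ■

*Remark.* The hypothesis holds for squared exponential and integrable rational quadratic kernels of every length scale. The divergence occurs in exact arithmetic, so a better conditioned basis cannot remove it. ♦

## 5 Conclusions and Further Questions

Under Assumptions 1–3, the ratio $\rho(t)/\rho(2t)$ decides whether the construction of [1] converges. Bounded ratios preserve the finite element rate for all forcings. Polynomial growth is the most that any Matérn forcing tolerates, and it limits the accuracy on analytic forcings to the scale $\exp(-c\log^2h)$. A log-normal spectral tail attains this scale.

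The results concern the accuracy available from given finite element data, and say nothing about computing cost. Forming $\nu_h$ requires applications of $G$, although these do not depend on the law of the forcing. We have not identified the best constants in Theorem 4.2. We also do not treat nonstationary kernels, nonmonotone spectral densities, or length scales that vary with $h$. Finally, the lower bound uses the limited number of mesh points near a vertex. It would be useful to know how much refinement towards the boundary removes the barrier.

## References

[1] Y. Papandreou. Bayesian formulations of PDE-based models, with an aim towards physics-informed machine learning. Early Stage Assessment, Imperial College London.

[2] M. Girolami, E. Febrianto, G. Yin and F. Cirak. The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions. *Comput. Methods Appl. Mech. Engrg.*, 375:113533, 2021.

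[3] Y. Papandreou, J. Cockayne, M. Girolami and A. B. Duncan. Theoretical guarantees for the statistical finite element method. arXiv:2111.07691.

[4] T. Karvonen, F. Cirak and M. Girolami. Error analysis for a statistical finite element method. arXiv:2201.07543.

[5] H. Owhadi. Bayesian numerical homogenization. *Multiscale Model. Simul.*, 13:812–828, 2015.

[6] J. Cockayne, C. Oates, T. Sullivan and M. Girolami. Probabilistic numerical methods for partial differential equations and Bayesian inverse problems. arXiv:1605.07811.

[7] M. Pförtner, I. Steinwart, P. Hennig and J. Wenger. Physics-informed Gaussian process regression generalizes linear PDE solvers. arXiv:2212.12474.

[8] A. Poot, P. Kerfriden, I. Rocha and F. van der Meer. A Bayesian approach to modeling finite element discretization error. arXiv:2306.05993.

[9] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24:175–186, 2006.

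[10] G. Wynne, F.-X. Briol and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.*, 22, 2021.

[11] R. Baptista, E. Calvello, M. Darcy, H. Owhadi, A. M. Stuart and X. Yang. Solving roughly forced nonlinear PDEs via misspecified kernel methods and neural networks. arXiv:2501.17110.

[12] R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43:750–766, 2005.

[13] R. B. Platte. How fast do radial basis function interpolants of analytic functions converge? *IMA J. Numer. Anal.*, 31:1578–1597, 2011.

[14] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 53:308–318, 2011.

[15] W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory*, 70:94–114, 1992.

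[16] C. Rieger and B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.*, 32:103–129, 2010.

[17] D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 23:970–983, 1992.

[18] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[19] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[20] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## 6 Appendix

We use the classical inequalities of Chebyshev and Bernstein [20], applied along lines. For a real polynomial $q$ of degree at most $m$, and $\lambda\ge1$, they give

$$\sup_{B(x,\lambda r)}|q|\le(2\lambda)^m\sup_{B(x,r)}|q|,\qquad|\nabla q(x)|\le\frac mr\sup_{B(x,r)}|q|. \tag{20}$$

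Fix a closed ball $B_*\subset\Omega$ of radius $\alpha$.

### 6.1 Proof of Lemma 4.1

Put $r=360mh/\alpha$. We take $C_0\ge360/\alpha$, so that $r\le1$. Let $B=B(x_0,r)$ with $x_0\in\Omega$.

**Step 1: polynomials.** We show that for each $q$ of degree at most $m$ there is a hat function $\phi_i$, supported in $B$, with

$$\sup_B|q|\le C^mh^{-d}|(q,\phi_i)|. \tag{21}$$

Shrinking $B_*$ towards $x_0$ by the factor $r$ gives a ball of radius $\alpha r$ inside $\Omega\cap B$. Use coordinates $y$ in which this is the unit ball. Put $\tilde q(y)=q(y)(1-|y|^2)^m$, and let $M=\max_{|y|\le1}|\tilde q|$ be attained at $y_0$. We may assume $M>0$. By (20),

$$\sup_{|y|\le1}|q|\le4^m\sup_{|y|\le1/2}|q|\le4^m(4/3)^mM\le6^mM.$$

It follows that $1-|y_0|^2\ge1/6$, so $|y_0|<0.92$. It also follows, by (20) again, that $\sup_B|q|\le C^mM$.

The polynomial $\tilde q$ has degree at most $3m$, so $|\nabla\tilde q|\le60mM$ on $|y|\le0.95$. Hence $|q|\ge|\tilde q|\ge M/2$ on $|y-y_0|\le1/(120m)$, and $q$ has constant sign there. In the original coordinates this is a ball of radius $3h$ inside $\Omega$. It contains the support of some $\phi_i$. Thus $|(q,\phi_i)|\ge cMh^d$, which proves (21).

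**Step 2: smooth functions.** Let $\varphi\in H^m(\mathbb R^d)$ be smooth. Let $q$ be the average over $y\in B$ of its Taylor polynomials of degree $m-1$ at $y$. Write $|\nabla^m\varphi|$ for the Euclidean norm of the tensor of $m$th derivatives. Taylor's formula and Jensen's inequality give

$$\int_B|\varphi-q|^2\le\Big(\frac{(2r)^m}{(m-1)!}\Big)^2\int_0^1\frac1{|B|}\int_B\int_B|\nabla^m\varphi(tx+(1-t)y)|^2\,\mathrm dx\,\mathrm dy\,\mathrm dt.$$

Integrate first in $x$ when $t\ge1/2$, and first in $y$ otherwise. The triple integral, with its factor $1/|B|$, is then at most $2^d\int_B|\nabla^m\varphi|^2$. Since $m^m\le e^mm!$, we obtain

$$\|\varphi-q\|_{L^2(B)}\le(Ch)^m\|\nabla^m\varphi\|_{L^2(B)}.$$

Combine this with (21), using $\|\phi_i\|\le Ch^{d/2}$ and $(r/h)^{d/2}\le C^m$. The result is

$$\|\varphi\|_{L^2(B)}\le C^m\big(h^{-d/2}|(\varphi,\phi_i)|+h^m\|\nabla^m\varphi\|_{L^2(B)}\big).$$

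Let $x_0$ run over a maximal $r$-separated subset of $\Omega$. The balls cover $\Omega$, and no point lies in more than $3^d$ of them. In particular each $\phi_i$ is used at most $3^d$ times. Summing the squares and using (3) and Plancherel's theorem gives

$$\|\varphi\|\le C^m\big(\|P_h\varphi\|+\|(h|\xi|)^m\hat\varphi\|_{L^2(\mathbb R^d)}\big). \tag{22}$$

**Step 3: general functions.** Write $\varphi=\varphi_1+\varphi_2$, where $\hat\varphi_1$ is the restriction of $\hat\varphi$ to $|\xi|\le1/h$. Apply (22) to $\varphi_1$, and use $\|P_h\varphi_1\|\le\|P_h\varphi\|+\|\varphi_2\|$. Since $\|\varphi_2\|\le\|\hat\varphi_2\|_{L^2(\mathbb R^d)}$, the lemma follows. ■

### 6.2 Proof of Lemma 4.2

**Step 1: ingredients.** Place the origin at a vertex of $\Omega$. There are a unit vector $\mathbf e$ and $\omega\in(0,1]$ such that $\omega|x|\le\mathbf e\cdot x\le|x|\le1$ on $\Omega$. By convexity, $rB_*\subset\Omega\cap B(0,r)$ for $0<r\le1$.

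Let $\chi(y)$ be the average of $\cos(\xi\cdot y)$ against a smooth probability density supported in $|\xi|\le1$. It is a Schwartz function with $|\chi|\le1$ and $\chi(y)\ge1-|y|^2/2$. Fix $H\ge6$ such that $|\chi(y)|\le H^2/(24|y|^2)$.

For an integer $k\ge1$, let $T_k$ be the Chebyshev polynomial and put

$$F(t)=\frac{1-T_k(1-2t)}{2k^2t},\qquad\text{so that}\qquad F(\sin^2\psi)=\frac{\sin^2k\psi}{k^2\sin^2\psi}.$$

This is the Fejér kernel, written as a polynomial of degree $k-1$. The second formula shows that

$$0\le F(t)\le\min\{1,1/(k^2t)\}\ \text{ on }[0,1],\qquad F\ge4/\pi^2>1/3\ \text{ on }[0,k^{-2}]. \tag{23}$$

We will choose a constant $M\ge1$ first, then $k$ large in terms of $M$ and $\vartheta$, and then $m_0$ large in terms of $k$ and $s$. Set

$$j=\Big\lfloor\frac m{3Hk}\Big\rfloor,\qquad n=3kj,\qquad R'=\frac{Hn}b,\qquad R=\min\{1,R'\},\qquad r=\frac R{k^2}.$$

For large $m_0$ we have $j\ge d$ and $m/2\le Hn\le m$. The hypothesis on $h\max\{b,m\}$ gives $mh/2\le R\le mh/\vartheta$. Taking also $m_0\ge2k^2$, we obtain

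$$1\le\frac rh\le\frac{6Hj}{\vartheta k},\qquad\frac{R'}R\le\frac1{bh}. \tag{24}$$

For a real polynomial $q$ of degree at most $j$, define

$$\varphi_q(x):=q(x/r)\,F(\mathbf e\cdot x/R)^{3j}\,\chi(bx/n)^n.$$

This is a Schwartz function, linear in $q$, whose Fourier transform is supported in $|\xi|\le b$.

**Step 2: choice of $q$.** We require that the $s$ given functionals annihilate $\varphi_q$. We also require $(\varphi_q,\phi_i)=0$ whenever the support of $\phi_i$ meets $B(0,Mr)$. By Assumption 2 and (24), the number of conditions is at most

$$s+C\Big(1+\frac{6HMj}{\vartheta k}\Big)^d.$$

For $k$ and then $m_0$ large, this is less than $j^d/d!$, and hence less than the dimension of the space of polynomials. Choose a solution with $\sup_{B(0,1)}|q|=1$.

**Step 3: pointwise bounds.** Let $\lambda\ge1$ and $|x|\le\lambda R$. By (20) and (23), $|q(x/r)|\le(2k^2\lambda)^j$ and $|F(\mathbf e\cdot x/R)|\le(6\lambda)^{k-1}$. Since $2k^2\le8^k$, the polynomial factor of $\varphi_q$ is at most $(12\lambda)^n$ in absolute value. The choice of $H$ gives $|\chi(bx/n)|\le R'^2/(24|x|^2)$. Therefore, on $\mathbb R^d$,

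$$|\varphi_q(x)|\le\begin{cases}(12R'/R)^n,&|x|\le R',\\[2pt](R'/R)^n\big(R'/(2|x|)\big)^n,&|x|\ge R'.\end{cases} \tag{25}$$

Integrating, and using $n\ge d$, $R=k^2r$ and (24), we find

$$\|\varphi_q\|_{L^2(\mathbb R^d)}\le C(12R'/R)^nR'^{\,d/2}\le Ck^dr^{d/2}\Big(\frac{12}{bh}\Big)^{2n}. \tag{26}$$

Inside the domain a much better bound holds:

$$|\varphi_q(x)|\le(2\omega^{-3})^j(r/|x|)^{2j}\qquad(x\in\Omega,\ |x|\ge r). \tag{27}$$

For $|x|\le R$, this follows from $|q(x/r)|\le(2|x|/r)^j$ and $0\le F(\mathbf e\cdot x/R)\le r/(\omega|x|)$. If $x\in\Omega$ and $|x|>R$, then $R<1$, so $R=R'$. In that case (25) and $8^k\ge k^4$ give $|\varphi_q(x)|\le2^{-n}(R/|x|)^{2j}\le(r/|x|)^{2j}$.

**Step 4: the data are small.** By Step 2, each $(\varphi_q,\phi_i)$ either vanishes or involves only the values of $\varphi_q$ on $\Omega\setminus B(0,Mr)$. Hence (3), (27) and $j\ge d$ give

$$\|P_h\varphi_q\|\le C\|\varphi_q\|_{L^2(\Omega\setminus B(0,Mr))}\le C^jM^{d/2-2j}r^{d/2}\le(C/M)^jr^{d/2}.$$

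**Step 5: the solution is not small.** Fix $\zeta\in C_c^\infty(\operatorname{int}B_*)$ with $0\le\zeta\le1$, equal to $1$ on the concentric ball of radius $\alpha/2$. Put $w(x)=(\zeta q)(x/r)$, so that $w\in C_c^\infty(\Omega)$.

By (20), the first and second derivatives of $q$ are at most $C^j$ on $B(0,1)$. Also by (20), $|q|\ge C^{-j}$ at some point within $\alpha/4$ of the centre of $B_*$. Thus $|q|$ keeps half this size on a ball of radius $C^{-j}$ about that point, after enlarging $C$. Consequently $\int\zeta q^2\ge C^{-j}$.

On the support of $w$ we have $F(\mathbf e\cdot x/R)\ge1/3$ by (23), and $|bx/n|\le H/k^2$. If $k^3\ge3H^2$, Bernoulli's inequality gives

$$\chi(bx/n)^n\ge\Big(1-\frac{H^2}{2k^4}\Big)^{3kj}\ge2^{-j}$$

there. Collecting these estimates, there is $A\ge1$, independent of $M$ and $k$, such that

$$(\varphi_q,w)\ge A^{-j}r^d,\quad\|w\|\le A^jr^{d/2},\quad\|\mathcal Lw\|\le A^jr^{d/2-2},\quad\|P_h\varphi_q\|\le(A/M)^jr^{d/2}.$$

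We now fix $M=6A^3$. Then

$$\big(G(I-P_h)\varphi_q,\mathcal Lw\big)=(\varphi_q,w)-(P_h\varphi_q,w)\ge\tfrac12A^{-j}r^d,$$

and so $\|G(I-P_h)\varphi_q\|\ge\frac12A^{-2j}r^{d/2+2}$.

**Step 6: normalisation.** Put $\varphi=2A^{2j}r^{-d/2}\varphi_q$. By Step 5 and (24),

$$\|G(I-P_h)\varphi\|\ge r^2\ge h^2,\qquad\|P_h\varphi\|\le2\cdot6^{-j}\le e^{-j}\le e^{-m/(6Hk)}.$$

For $k$ large, the constant in (26) satisfies $2Ck^dA^{2j}\le12^{3kj}=12^n$. Since $bh\le1$ and $3n\le m/2$, (26) gives

$$\|\varphi\|_{L^2(\mathbb R^d)}\le\Big(\frac{12}{bh}\Big)^{3n}\le\Big(\frac{12}{bh}\Big)^{m/2}.$$

This is (13), with $c_0=1/(6Hk)$. ■
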